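# Why Cosines? Federated Parameter Propagation without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated parameter propagation (FEDORA) couples personalized models along a graph whose weights are sums of cosines of the principal angles between the clients' data subspaces. This graph can be almost disconnected, and known guarantees for graph-regularized learning then deteriorate. We ask how much of the benefit of pooling the data is lost, and whether the choice of cosines matters.

We prove that the cosine graph needs no connectivity assumption. In linear regression under covariate shift, propagation with strength $\lambda$ has at most the risk of pooled training plus $O(1/\lambda)$ times the risk of local training. This holds uniformly over all arrangements of the subspaces, and the rate is sharp. The proof rests on a dimension-free inequality, which also shows that local models varying slowly along the graph can be glued into one global model. The first power of the cosine is essential. For squared cosines, thresholded cosines, and other similarities that vanish faster at right angles, there are instances with $K$ clients on which every tuning has total risk $\Omega(K)$, while cosines achieve $O(\sqrt K)$.

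**KEYWORDS:** federated learning, principal angles, graph regularization, effective resistance

## 1 INTRODUCTION

Personalized federated learning often trains one model per client and penalizes differences between the models of similar clients [3, 13]. Wu, Bao, Ainsworth and He [16] obtain the similarities from a single upload. In their FEDORA framework, each client sends a low-dimensional subspace summarizing its data. The server weights each pair of clients by the sum of the cosines of their principal angles.

This design carries an apparent danger. Clients with nearly orthogonal subspaces hardly interact, yet their data can satisfy linear dependencies that a centralized learner would use to cancel noise. Subsection 3.3 gives an example in which the whole benefit of pooling passes through arbitrarily weak edges. This raises two questions. *Q1: Does propagation along principal angles recover the benefit of pooling, however poorly the graph is connected? Q2: Would another function of the angles do as well?*

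The answer to Q1 is yes. A weak edge is harder to use, but the geometry that makes it weak also limits how much information must cross it. For the first power of the cosine, these two effects balance. For a similarity that decays faster they do not, which gives a negative answer to Q2 (Table 1).

| Method | Total risk under the best tuning |
|---|---|
| Local training | $K$ |
| Propagation with uniform weights | at least $K/72$ |
| Propagation with squared or thresholded cosines | at least $K/72$ |
| Propagation with cosines | $O(\sqrt K)$ |

*Table 1: Risks on the instances of Theorem 5.1.*

We make three contributions.

- We prove a trace inequality and a gluing inequality for principal-angle graphs. Their constants do not depend on the ambient dimension, the number of clients or the spectrum of the graph.
- We bound the risk of FEDORA after any number of rounds, allowing heterogeneous parameters and truncated subspaces. We also cover clients without labels.
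- We show that the rate is sharp and that no faster-decaying similarity has such a guarantee.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the guarantees, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Graph-Regularized Learning

Laplacian penalties are standard in multi-task and federated learning [3, 4, 13], and their guarantees are expressed through the Laplacian eigenvalues $\mu_i$. Building on Maurer [10], Wang et al. [15] bound the generalization gap by a multiple of $\sum_i(\rho+\lambda\mu_i)^{-1}$. The ridge parameter $\rho$ controls the small eigenvalues, at the price of a norm bound on the parameters. Jung [8] bounds the deviation from consensus by a multiple of $1/\mu_2$. Schnoor et al. [11] give a large-dimensional analysis of least squares in which the graph enters through resolvents. For decentralized optimization, Vogels et al. [14] replace the spectral gap by a finer graph quantity. Kim [9] removes eigenvalue conditions on the designs by using a matrix-weighted penalty.

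The graph-based results above allow arbitrary graphs. We treat one graph, computed from the designs, and obtain a bound in which its spectrum does not appear. For the minimizer of the objective we also need no norm bound. The analysis in [16] does not yield this. Its convergence theorem assumes strong convexity, and its generalization bound contains discrepancy terms that remain positive under covariate shift.

### 2.2 Subspace Similarity and Resistance

Vahidian et al. [12] cluster clients by thresholding principal angles. The usual kernel on subspaces is the sum of *squared* cosines [7]. We know of no earlier statistical separation between these choices and the sum of cosines.

One of our proofs uses Foster's theorem [5] and a weighted form of the resistance lower bound of Coppersmith, Feige and Shearer [1]. Combining these two facts to control "excess" resistance also goes back to [1]. We reprove the forms that we need.

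## 3 PRELIMINARIES

### 3.1 Notation

Client $k\in\{1,\dots,K\}$ has a fixed design $X_k\in\mathbb R^{n_k\times d}$ and labels $y_k=X_k\theta_k^*+\xi_k$. The stacked noise has mean zero and covariance $\sigma^2I$. *Covariate shift* means that all $\theta_k^*$ are equal.

Let $U_k$ be an orthonormal basis of a top-$p$ right singular subspace $\mathcal U_k$ of $X_k$, and let $P_k=U_kU_k^\top$. These are the feature-only subspaces that [16, Section 4.3] uses under covariate shift. With principal angles $\zeta_i^{jk}$ and the nuclear norm $\|\cdot\|_*$, put

$$w_{jk}=\sum_{i=1}^p\cos\zeta_i^{jk}=\|U_j^\top U_k\|_*,\qquad D_k=\sum_{j=1}^Kw_{jk}.$$

Thus $0\le w_{jk}\le w_{kk}=p$. Write $W=(w_{jk})$, $D=\mathrm{diag}(D_k)$, $r=\dim\sum_k\mathcal U_k$ and $\nu=\max_k\|X_k\|_{\rm op}^2$.

### 3.2 Problem Definition

Given masses $m_k>0$ and $\lambda,\alpha>0$, consider

$$\mathcal J(\Theta,\hat\Theta)=\sum_k\|X_k\theta_k-y_k\|^2+\lambda\sum_km_k\|\theta_k-\hat\theta_k\|^2+\lambda\alpha\,\mathcal E(\hat\Theta),\tag{1}$$

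$$\mathcal E(\Theta)=\frac12\sum_{k,j}\frac{m_kw_{kj}}{D_k}\|\theta_k-\theta_j\|^2 .$$

Let $L$ be the symmetric Laplacian satisfying $\phi^\top L\phi=\mathcal E(\phi)$ for $\phi\in\mathbb R^K$, and let $L^+$ be its pseudoinverse. Training starts from $\hat\Theta=0$. Each round minimizes (1) exactly over $\Theta$ (the clients) and then over $\hat\Theta$ (the server).

We treat two choices of masses.

- **Version A: $m_k=1$.** Up to scale, (1) is the objective of [16] with $\lambda_k=\lambda/n_k$.
- **Version B: $m_k=D_k$.** The server step is the propagation formula of [16], namely $\hat\Theta=(1-\kappa)(I-\kappa D^{-1}W)^{-1}\Theta$ with $\kappa=\alpha/(1+\alpha)$. The clients use $\lambda_k=\lambda D_k/n_k$.

The two server steps are identified in [16, Lemma 4.2]. They agree when all degrees are equal but differ in general, because $D^{-1}W$ need not be symmetric. Throughout,

$$\tau=\sum_k\frac1{m_k},\qquad C=1160\ \text{ in Version A},\qquad C=2\ \text{ in Version B}.$$

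**Definition 3.1 (Risk).** The risk of an estimator $\Theta$ is $\mathrm{Risk}(\Theta)=\mathbb E\sum_k\|X_k(\theta_k-\theta_k^*)\|^2$.

Suppose every $X_k$ has rank $p$. Then local least squares has risk $\mathrm{LOCAL}=\sigma^2pK$. Under covariate shift, pooled least squares has risk $\mathrm{POOLED}=\sigma^2r$.

### 3.3 Challenges

Take orthonormal vectors $e_1,\dots,e_N,f_1,\dots,f_N$ and $0<t<1$. The **grid** consists of $N^2$ clients, each with the single feature vector

$$u_{ab}=\sqrt{1-t}\,e_a+\sqrt t\,f_b,\qquad 1\le a,b\le N.\tag{2}$$

The cosine is $1-t$ within a row, $t$ within a column, and zero otherwise. As $t\to0$, the graph approaches $N$ disjoint cliques and $\mathrm{tr}\,L^+\to\infty$.

The vectors in a row are linearly independent, so pooling within rows gains nothing. Pooling all clients reduces the risk from $\sigma^2N^2$ to $\sigma^2(2N-1)$, for every $t$. A uniform guarantee must therefore use the weak edges without paying for their weakness.

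## 4 PROPAGATION WITHOUT A SPECTRAL GAP

### 4.1 The Gluing Inequality

**Theorem 4.1.** *Let $\Gamma\in\mathbb R^{K\times K}$ be positive semidefinite, with $\Gamma\mathbf 1=0$ and $|\Gamma_{jk}|\le w_{jk}$ for all $j,k$. In either version, $\ker L\subseteq\ker\Gamma$ and*

$$\mathrm{tr}(L^+\Gamma)\le Cp\tau .$$

The main example is the Gram matrix of vectors $g_k\in\mathcal U_k$ that have length at most one and sum to zero. Up to scale, the local gradients of rank-$p$ clients at the pooled optimum have this form. The theorem says that such vectors can always be cancelled by an electrical flow of small energy. Duality gives the following statement, which involves no loss function or noise model.

**Corollary 4.2 (Gluing).** *For all $\theta_1,\dots,\theta_K\in\mathbb R^d$ there is a single $\theta\in\mathbb R^d$ such that*

$$\sum_k\|P_k(\theta_k-\theta)\|\le\sqrt{Cp\tau\,\mathcal E(\Theta)}.$$

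**Remark.** In Version A, the average disagreement is at most $\sqrt{Cp\,\mathcal E(\Theta)/K}$. The ordinary Poincaré inequality gives this bound with $1/\mu_2$ in place of $Cp$. The spectral gap disappears because each client measures disagreement only on its own subspace.

### 4.2 Risk of Model Training

Let $\eta=\sum_k\|X_k(I-P_k)\|_F^2/m_k$ measure what the truncated SVD discards.

**Theorem 4.3.** *In either version, the client parameters $\Theta^R$ after $R\ge1$ rounds satisfy*

$$\mathrm{Risk}(\Theta^R)\le\sigma^2r+\frac{\sigma^2}{\lambda}\Big(\sqrt{(1+C/\alpha)\nu p\tau}+\sqrt{R\eta}\Big)^2+\lambda\alpha\,\mathcal E(\Theta^*)+\frac\lambda R\sum_km_k\|\theta_k^*\|^2 .$$

*If $\eta=0$, every minimizer of (1) satisfies the same bound without the last term.*

Let $\bar\lambda=\lambda K/\tau$ be the harmonic mean of the proximal weights $\lambda m_k$. For rank-$p$ designs under covariate shift, the minimizer satisfies

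$$\boxed{\ \mathrm{Risk}\le\mathrm{POOLED}+\varepsilon\cdot\mathrm{LOCAL},\qquad\varepsilon=\frac{\nu}{\bar\lambda}\Big(1+\frac C\alpha\Big).\ }\tag{3}$$

This answers Q1. If the parameters are heterogeneous, taking $\alpha=1$ and optimizing $\lambda$ gives the bound $\sigma^2r+2\sigma\sqrt{(1+C)\nu p\tau\,\mathcal E(\Theta^*)}$. Neither bound needs a lower bound on the nonzero singular values of any local or pooled design.

### 4.3 Generalization to Unlabeled Clients

A client without labels can upload its subspace and join the graph, with its loss term deleted from (1).

**Corollary 4.4.** *Assume rank-$p$ designs and covariate shift. Let $s=r/K+\varepsilon p$ and $2s\le\delta<1$. For all but at most $\delta K$ clients $k$, every minimizer of (1) with the $k$-th loss term deleted satisfies*

$$\mathbb E\|X_k(\theta_k-\theta_k^*)\|^2\le2\sigma^2s/\delta .$$

When $s$ is small, most clients therefore do better without labels than by training locally with labels, which has risk $\sigma^2p$. The corollary concerns the joint minimizer, not the one-pass admission procedure of [16].

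### 4.4 Discussion

Theorem 4.1 and Corollary 4.2 hold for arbitrary $p$-dimensional subspaces, including those computed from features and labels together. The risk bounds concern linear models on fixed features and exact local updates. They use fixed proximal weights, so they do not cover the validation-based rule of [16]. When $\eta>0$, the truncation term grows with $R$, and the bound calls for early stopping. We have not optimized the constant 1160.

## 5 LOWER BOUNDS

In this section each client has one unit feature vector $u_k$, and $p=\nu=\sigma=1$.

### 5.1 Impact of the Similarity Measure

Call $\varphi:[0,1]\to[0,1]$ *fast-decaying* if $\varphi(0)=0$, $\varphi(1)=1$, $\varphi$ is positive near 1, and $\liminf_{t\downarrow0}\varphi(t)/t=0$. Examples are $t^q$ for every $q>1$, and $t\,\mathbb I[t\ge t_0]$ for every $0<t_0<1$.

**Theorem 5.1.** *For every fast-decaying $\varphi$, there are instances with arbitrarily large $K$ on which the minimizer of Version A behaves as follows.*

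1. *With cosine weights, $\alpha=1$ and a suitable $\lambda$, its risk is $O_\varphi(\sqrt K)$.*
2. *With weights $\varphi(|\langle u_j,u_k\rangle|)$, or with uniform weights, its risk is at least $K/72$ for all $\lambda,\alpha>0$.*

This answers Q2. A larger $\lambda$ cannot compensate for a faster decay, because it suppresses real heterogeneity elsewhere in the network. The instances use the grid with small $t$, so their pooled designs are ill-conditioned.

### 5.2 Sharpness

**Proposition 5.2.** *With cosine weights, the following hold.*

1. *In Version A with $\lambda\alpha\ge1$, there are covariate-shift instances with arbitrarily large $K$ on which the minimizer has risk at least $\mathrm{POOLED}+\mathrm{LOCAL}/(272\lambda\alpha)$.*
2. *In Version A of Corollary 4.2, the average of $\|P_k(\theta_k-\theta)\|$ cannot be replaced by its $q$-th power mean for any $q>1$, whatever the constant.*
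3. *Suppose the server of Version B is used with the same proximal weight $\lambda$ at every client. For every even $K\ge4$, there is a covariate-shift instance whose risk, as $R\to\infty$ and then $\lambda\to\infty$, tends to at least $(K/200)\cdot\mathrm{LOCAL}$.*

Part 1 shows that (3) is sharp up to a constant when $\alpha\le1$. Part 3 explains why Version B scales the proximal weights by the degrees. Without that scaling, severe negative transfer can occur even when all clients share one parameter.

## 6 CONCLUSION

The sum of cosines connects clients strongly enough to carry the linear dependencies among their data, however small the spectral gap is. Parameter propagation therefore approaches pooled training at a rate independent of the arrangement of the clients. Similarities that decay faster at right angles lose this property, and tuning cannot restore it.

## REFERENCES

[1] D. Coppersmith, U. Feige, and J. Shearer. 1996. Random walks on regular and irregular graphs. *SIAM J. Discrete Math.* 9.

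[2] P. Craven and G. Wahba. 1979. Smoothing noisy data with spline functions. *Numer. Math.* 31.

[3] C. T. Dinh, T. T. Vu, N. H. Tran, M. N. Dao, and H. Zhang. 2022. A new look and convergence rate of federated multitask learning with Laplacian regularization. *IEEE TNNLS*.

[4] T. Evgeniou, C. A. Micchelli, and M. Pontil. 2005. Learning multiple tasks with kernel methods. *JMLR* 6.

[5] R. M. Foster. 1949. The average impedance of an electrical network. In *Reissner Anniversary Volume*.

[6] O. Güler. 1991. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29.

[7] J. Hamm and D. D. Lee. 2008. Grassmann discriminant analysis: a unifying view on subspace-based learning. In *ICML*.

[8] A. Jung. 2024. Analysis of total variation minimization for clustered federated learning. arXiv:2403.06298.

[9] S.-J. Kim. 2026. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126.

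[10] A. Maurer. 2006. The Rademacher complexity of linear transformation classes. In *COLT*.

[11] E. Schnoor, M. Tiomoko, and A. Jung. 2026. A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv:2610.20075.

[12] S. Vahidian et al. 2023. Efficient distribution similarity identification in clustered federated learning via principal angles between client data subspaces. In *AAAI*.

[13] P. Vanhaesebrouck, A. Bellet, and M. Tommasi. 2017. Decentralized collaborative learning of personalized models over networks. In *AISTATS*.

[14] T. Vogels, H. Hendrikx, and M. Jaggi. 2022. Beyond spectral gap: the role of the topology in decentralized learning. In *NeurIPS*.

[15] W. Wang, J. Wang, M. Kolar, and N. Srebro. 2018. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830.

[16] J. Wu, W. Bao, E. Ainsworth, and J. He. 2023. Personalized federated learning with parameter propagation. In *KDD*.

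## A APPENDIX

### A.1 Proof of Theorem 4.1

Since $\Gamma\mathbf 1=0$, every $\phi\in\mathbb R^K$ satisfies

$$\phi^\top\Gamma\phi=-\sum_{j<k}\Gamma_{jk}(\phi_j-\phi_k)^2.\tag{4}$$

If $L\phi=0$, then $\phi_j=\phi_k$ whenever $w_{jk}>0$. Hence (4) vanishes and $\Gamma\phi=0$.

**Version B.** Here $L=D-W$. Sums over $j<k$ below run over edges, that is, pairs with $w_{jk}>0$. Let $\varrho_{jk}=(e_j-e_k)^\top L^+(e_j-e_k)$ be the effective resistance. Take $\phi=e_j/D_j-e_k/D_k$. Since $w_{jk}\le p$, we have $\phi^\top W\phi\ge0$, and therefore

$$\varrho_{jk}\ge2(\phi_j-\phi_k)-\phi^\top L\phi\ge\frac1{D_j}+\frac1{D_k}.$$

So the excess $x_{jk}=\varrho_{jk}-1/D_j-1/D_k$ is nonnegative. Foster's identity gives $\sum_{j<k}w_{jk}\varrho_{jk}=\mathrm{tr}(L^+L)\le K$, whence

$$\sum_{j<k}w_{jk}x_{jk}\le K-\sum_k\frac{D_k-p}{D_k}=p\tau .$$

By (4) and the zero row sums of $\Gamma$,

$$\mathrm{tr}(L^+\Gamma)=-\sum_{j<k}\Gamma_{jk}\varrho_{jk}=\sum_k\frac{\Gamma_{kk}}{D_k}-\sum_{j<k}\Gamma_{jk}x_{jk}\le2p\tau .$$

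**Version A.** Divide $W$, $D$ and $\Gamma$ by $p$, which leaves $L$ unchanged. Now $w_{jk}\le1$ and $\mathrm{tr}\,\Gamma\le K$, and we must show $\mathrm{tr}(L^+\Gamma)\le1160K$. We count the eigenvalues of $\Gamma$ relative to $L$ above each threshold, using an immediate consequence of the SVD:

(F) For any matrix $Z$ and $s>0$, the inequality $\|Zx\|^2\le s\|x\|^2$ holds after imposing at most $\|Z\|_F^2/s$ linear constraints on $x$.

*Step 1: a Bessel inequality.* We claim that for every $k$,

$$\sum_j w_{jk}^2/D_j\le1.\tag{5}$$

Choose orthogonal matrices $O_j$, with $O_k=I$, such that $a_j=U_jO_j/\sqrt p$ satisfies $\langle a_j,a_k\rangle_F=w_{jk}$. Then $\|a_k\|_F=1$ and $|\langle a_i,a_j\rangle_F|\le w_{ij}$ for all $i,j$. Put $x_j=w_{jk}/D_j$, and let $s$ be the sum in (5). Then

$$s^2=\Big\langle\sum_jx_ja_j,a_k\Big\rangle_F^2\le\sum_{i,j}w_{ij}x_ix_j\le\sum_jD_jx_j^2=s,$$

which proves (5).

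*Step 2: splitting by degree.* Fix $T>0$ and define

$$B=\{k:D_k\le T\},\quad V=\{k:D_k>T\},\quad b_k=\sum_{j\in B}w_{jk},\quad H=\{k\in V:b_k\ge T/2\}.$$

For $\phi\in\mathbb R^K$, let $G_k=\sum_j(w_{kj}/D_k)(\phi_k-\phi_j)^2$. Put $G_B=\sum_{k\in B}G_k$ and $G=\sum_kG_k=2\phi^\top L\phi$. Write $\phi_V$ for $\phi$ set to zero outside $V$, and define $\phi_H$ likewise.

In (4), the pairs meeting $B$ contribute at most $\sum_{j\in B}D_jG_j\le TG_B$. The pairs inside $V$ contribute exactly $\phi_V^\top\Gamma\phi_V+\sum_{k\in V}\phi_k^2\sum_{j\in B}\Gamma_{jk}$. Hence

$$\phi^\top\Gamma\phi\le TG_B+\phi_V^\top\Gamma\phi_V+\sum_{k\in H}b_k\phi_k^2+\frac T2\|\phi_V\|^2.\tag{6}$$

*Step 3: the vertices in $H$.* For $j\in B$ and $k\in H$, set

$$v_{jk}=\min\Big\{w_{jk},\frac{D_j}{2b_k}\Big\},\qquad\beta_k=\sum_{j\in B}v_{jk},\qquad\rho_j=\sum_{k\in H}v_{jk}.$$

The inequality $(x-c)_+\le x^2/(4c)$ gives $w_{jk}-v_{jk}\le b_kw_{jk}^2/(2D_j)$. By (5), $\beta_k\ge b_k/2$. Consequently $v_{jk}/\beta_k\le D_j/b_k^2\le4D_j/T^2$.

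Let $Z_{jk}=v_{jk}/\sqrt{\rho_j\beta_k}$, omitting rows with $\rho_j=0$. Then $\|Z\|_F^2\le4\sum_{j\in B}D_j/T^2$. With $x_k=\sqrt{\beta_k}\,\phi_k$ for $k\in H$, completing the square in each $\phi_j$ gives

$$TG_B\ge\sum_{j\in B,\,k\in H}v_{jk}(\phi_j-\phi_k)^2\ge\|x\|^2-\|Zx\|^2 .$$

Apply (F) with $s=1/2$. After at most $8\sum_{j\in B}D_j/T^2$ constraints on $\phi$, we have $\|x\|^2\le2TG_B$, so

$$\sum_{k\in H}b_k\phi_k^2\le4TG_B,\qquad\|\phi_H\|^2\le8G_B.\tag{7}$$

*Step 4: the rest of $V$.* For $k\in V\setminus H$ we have $D_k-b_k\ge D_k/2$. Define a $V\times V$ matrix by $Z'_{kj}=w_{kj}/(D_k-b_k)$ for $k\notin H$, with zero rows for $k\in H$. Each nonzero row sums to one and has entries at most $2/D_k$. Thus $\|Z'\|_F^2\le2\sum_{k\in V}1/D_k$.

By (F), at most $8\sum_{k\in V}1/D_k$ further constraints ensure $\|Z'\phi_V\|\le\|\phi_V\|/2$. Jensen's inequality gives $(\phi_k-(Z'\phi_V)_k)^2\le2G_k$ for $k\in V\setminus H$. Together with (7),

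$$\tfrac14\|\phi_V\|^2\le\|\phi_V-Z'\phi_V\|^2\le8G_B+2(G-G_B)\le8G.\tag{8}$$

*Step 5: counting.* Let $n(s)$ be the number of eigenvalues of $\Gamma$ greater than $s$. Another $n(T/4)$ constraints ensure $\phi_V^\top\Gamma\phi_V\le(T/4)\|\phi_V\|^2$. By (6)–(8),

$$\phi^\top\Gamma\phi\le(1+8+4+16)TG=58T\,\phi^\top L\phi$$

on a subspace of codimension at most

$$c(T)=n(T/4)+8\sum_{j:D_j\le T}\frac{D_j}{T^2}+8\sum_{k:D_k>T}\frac1{D_k}.$$

By the min–max principle, $(L^+)^{1/2}\Gamma(L^+)^{1/2}$ has at most $c(T)$ eigenvalues greater than $58T$. Therefore

$$\mathrm{tr}(L^+\Gamma)\le58\int_0^\infty c(T)\,dT=58\,(4\,\mathrm{tr}\,\Gamma+8K+8K)\le1160K.\qquad\square$$

### A.2 Proof of Corollary 4.2

By duality for the distance to a subspace, $\min_\theta\sum_k\|P_k(\theta_k-\theta)\|$ is the maximum of $\sum_k\langle g_k,\theta_k\rangle$ over $g_k\in\mathcal U_k$ with $\|g_k\|\le1$ and $\sum_kg_k=0$.

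Let $g$ be the matrix with rows $g_k^\top$. Then $\Gamma=gg^\top$ satisfies the hypotheses of Theorem 4.1, so the columns of $g$ lie in the range of $L$. Cauchy–Schwarz gives $\sum_k\langle g_k,\theta_k\rangle\le\sqrt{\mathrm{tr}(L^+\Gamma)\,\mathcal E(\Theta)}$. $\square$

### A.3 Proof of Theorem 4.3

*The iteration.* Stack the parameters into one vector, and let $X$ be block diagonal with blocks $X_k$. The matrices $M=\mathrm{diag}(m_k)$ and $L$ act through their Kronecker products with $I_d$. Put

$$Q=\lambda M(M+\alpha L)^{-1}M,\qquad\Omega=\lambda M-Q,\qquad\Sigma=X^\top X+\Omega .$$

Minimizing (1) over $\hat\Theta$ leaves $J(\Theta)=\|X\Theta-y\|^2+\Theta^\top\Omega\Theta$. We have $0\prec Q\preceq\lambda M$ and $0\preceq\Omega\preceq\lambda\alpha L$. One round is

$$(\Sigma+Q)\Theta^{t+1}=X^\top y+Q\Theta^t,\qquad\Theta^0=0 .$$

Hence $\Theta^R=AX^\top y$, where $A=Q^{-1/2}f(Q^{-1/2}\Sigma Q^{-1/2})Q^{-1/2}$ and $f(h)=\sum_{t=1}^R(1+h)^{-t}$. Since $f(h)\le R/(1+h)$ and $hf(h)\le1$,

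$$A\preceq\frac R\lambda M^{-1},\qquad A\Sigma A\preceq A.\tag{9}$$

The matrix $S=XAX^\top$ therefore satisfies $S^2\preceq S$, so $0\preceq S\preceq I$. The risk equals $\sigma^2\mathrm{tr}\,S^2+\|(I-S)X\Theta^*\|^2$.

*Variance.* Let $g$ lie in the range of $L$. Put $\Theta=Ag$, and let $\hat\Theta$ be the server's response to $\Theta$. By (9),

$$\begin{aligned}g^\top Ag&\le2g^\top\Theta-\Theta^\top\Omega\Theta\\&=2g^\top(\Theta-\hat\Theta)-\lambda\|\Theta-\hat\Theta\|_M^2+2g^\top\hat\Theta-\lambda\alpha\hat\Theta^\top L\hat\Theta\\&\le\frac{g^\top M^{-1}g}\lambda+\frac{g^\top L^+g}{\lambda\alpha}.\end{aligned}\tag{10}$$

Let $Y$ be block diagonal with blocks $Y_k=X_kP_k$. Let $\Pi$ be the orthogonal projection onto $\{z:\sum_kY_k^\top z_k=0\}$, a space of codimension at most $r$. Summing over an orthonormal basis $z$ of this space, define

$$\Gamma_{jk}=\sum_z\langle Y_j^\top z_j,Y_k^\top z_k\rangle=\mathrm{tr}(Y_j^\top\Pi_{jk}Y_k).$$

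This matrix is positive semidefinite and has zero row sums. Moreover,

$$|\Gamma_{jk}|\le\|\Pi_{jk}\|_{\rm op}\,\|X_kP_kP_jX_j^\top\|_*\le\nu w_{jk}.$$

So Theorem 4.1 applies to $\Gamma/\nu$. Its kernel statement puts each $g=Y^\top z$ in the range of $L$. Summing (10) over the basis gives

$$\|A^{1/2}Y^\top\Pi\|_F^2\le\frac1\lambda\sum_k\frac{\Gamma_{kk}}{m_k}+\frac{\mathrm{tr}(L^+\Gamma)}{\lambda\alpha}\le\frac{(1+C/\alpha)\nu p\tau}\lambda .$$

By (9), $\|A^{1/2}(X-Y)^\top\Pi\|_F^2\le R\eta/\lambda$. The triangle inequality now yields

$$\mathrm{tr}\,S^2\le\mathrm{tr}\,S\le r+\mathrm{tr}(\Pi S\Pi)\le r+\frac1\lambda\Big(\sqrt{(1+C/\alpha)\nu p\tau}+\sqrt{R\eta}\Big)^2.\tag{11}$$

*Bias.* We use the standard proximal point argument [6]. The iterate $\Theta^{t+1}$ minimizes $J+\|\cdot-\Theta^t\|_Q^2$. Thus $J(\Theta^t)$ is nonincreasing, and for every $\Theta'$,

$$J(\Theta^{t+1})+\|\Theta'-\Theta^{t+1}\|_Q^2\le J(\Theta')+\|\Theta'-\Theta^t\|_Q^2 .$$

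Summing over $t$ gives $J(\Theta^R)\le J(\Theta')+\|\Theta'\|_Q^2/R$. With $y=X\Theta^*$ and $\Theta'=\Theta^*$, this implies

$$\|(I-S)X\Theta^*\|^2\le\lambda\alpha\,\mathcal E(\Theta^*)+\lambda\|\Theta^*\|_M^2/R .$$

*Minimizers.* For any $y$ and any minimizer $\Theta'$ of $J$, we have $\|X(\Theta^R-\Theta')\|^2\le J(\Theta^R)-J(\Theta')\to0$. So $S$ converges to the matrix that maps $y$ to the common fitted vector of all minimizers. When $\eta=0$, the bounds pass to the limit. $\square$

From now on, the designs have rank $p$ and $S$ denotes this limit. The normal equations give

$$y^\top(I-S)y=\min_\Theta J(\Theta).\tag{12}$$

Vectors in $\ker\Pi$ are fitted exactly by one global model, so $S$ fixes them and commutes with $\Pi$. These facts hold for any symmetric nonnegative weights with positive degrees.

### A.4 Proof of Corollary 4.4

By (11), $\mathrm{tr}\,S\le sK$. Hence all but at most $\delta K$ diagonal blocks satisfy $\mathrm{tr}\,S_{kk}\le s/\delta\le1/2$. Fix such a $k$.

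We use the leave-one-out argument of [2]. Take a minimizer without the $k$-th loss, and put $z=X_k\theta_k$. It also minimizes the full objective with $y_k$ replaced by $z$, so $z=S_{kk}z+\sum_{j\ne k}S_{kj}y_j$. Since $S$ fixes the noiseless labels,

$$z-X_k\theta_k^*=(I-S_{kk})^{-1}\sum_{j\ne k}S_{kj}\xi_j .$$

From $S^2\preceq S$ we get $\sum_{j\ne k}S_{kj}S_{jk}\preceq S_{kk}-S_{kk}^2$. The error therefore has mean zero and covariance at most $\sigma^2S_{kk}(I-S_{kk})^{-1}\preceq2\sigma^2S_{kk}$. Taking the trace proves the claim. $\square$

### A.5 Proof of Theorem 5.1

*The bridge.* Take orthonormal vectors $h_+,h_-,h_0$ and integers $n\ge\ell\ge2$. Each side $\pm$ has $n$ clients with feature $h_\pm$. For each $\psi_i=i\pi/(2\ell)$ with $1\le i<\ell$, it also has one client with feature $\cos\psi_i\,h_\pm+\sin\psi_i\,h_0$. Let $\Theta^\circ$ equal $\pm h_0$ on side $\pm$, and let $z=X\Theta^\circ$. We claim that, with cosine weights,

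$$\mathcal E(\Theta^\circ)\le4\ell(\ell-1)^2/n,\qquad\|\Pi z\|^2\ge1/2.\tag{13}$$

For the first bound, only $(\ell-1)^2$ edges join the two sides. Their endpoints have degree at least $n\sin(\pi/2\ell)\ge n/\ell$.

For the second, $\|z\|^2=\ell-1$, and $z$ is odd under exchange of the sides. The odd part of $\ker\Pi$ is spanned by the prediction vector $v$ of the model $h_+-h_-$. We have $\|v\|^2\ge2n$ and $|\langle z,v\rangle|\le\ell-1$. Hence $\|\Pi z\|^2\ge(\ell-1)-(\ell-1)^2/(2n)\ge1/2$.

*The instance.* Choose $\ell$ such that $\varphi>0$ on $[\cos^2(\pi/2\ell),1]$. Take $N\ge\ell$ and $n=N^2$. The bridge is connected under the weights $\varphi$. Let $\mu>0$ be the spectral gap of its Laplacian for these weights, and choose $t\in(0,1)$ with $N^2\varphi(t)/t\le\mu/2$.

Place the grid (2) and the bridge in orthogonal subspaces. Set $\Theta^*=0$ on the grid and $\Theta^*=N\Theta^\circ$ on the bridge. Then $3N^2\le K\le4N^2$ and $r\le2N+3$.

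*Cosine weights.* By (13), $\mathcal E(\Theta^*)\le4\ell^3$. Theorem 4.3 with $\alpha=1$ and $\lambda=N$ bounds the risk by $2N+3+1161K/N+4\ell^3N=O_\varphi(\sqrt K)$.

*Weights $\varphi$.* The grid and the bridge decouple because $\varphi(0)=0$. Here $\Omega=\lambda\alpha L(I+\alpha L)^{-1}$. Three cases cover all tunings.

(a) Suppose $\lambda\le1$, so that $\Omega\preceq I$. Using $\theta_k=y_ku_k/2$ in (12) gives $S\succeq I/2$. The variance is at least $K/4$.

(b) Suppose $\lambda\alpha\le1/\mu$. Any labels $y$ on the grid are interpolated by $\theta_{ab}=t^{-1/2}\sum_{b'}y_{ab'}f_{b'}$, which is constant along rows. Only pairs in a common column contribute to its energy, and all degrees are at least one. The energy is therefore at most $N^2\varphi(t)\|y\|^2/t$. By (12), $S\succeq I/2$ on the grid, and the variance is at least $N^2/4$.

(c) Suppose $\lambda>1$ and $\lambda\alpha>1/\mu$. On the bridge, $\Theta^\top\Omega\Theta\ge\frac12\sum_k\|\theta_k-\bar\theta\|^2$, where $\bar\theta$ is the mean parameter. Minimizing over each $u_k^\top\theta_k$ gives

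$$J(\Theta)\ge\tfrac13\sum_k(y_k-u_k^\top\bar\theta)^2\ge\tfrac13\|\Pi y\|^2 .$$

Thus $I-S\succeq\Pi/3$ on the bridge. Since $S$ commutes with $\Pi$, the squared bias is at least $N^2\|\Pi z\|^2/9\ge N^2/18$.

In each case the risk is at least $N^2/18\ge K/72$.

*Uniform weights.* Now $\Theta^\top\Omega\Theta=c\min_\theta\sum_k\|\theta_k-\theta\|^2$ with $c=\lambda\alpha/(1+\alpha)$. By (12), $I-S=\gamma\Pi$ with $\gamma=c/(1+c)$. The risk is at least $(1-\gamma)^2K+\gamma^2N^2/2\ge N^2/4$. $\square$

### A.6 Proof of Proposition 5.2

*Part 1.* Take the bridge with $\ell=2$, $n=\lceil32\lambda\alpha\rceil$ and $\Theta^*=0$. It has $2n+2\le68\lambda\alpha$ clients. By (12) and (13), $z^\top(I-S)z\le8\lambda\alpha/n\le1/4$. The unit vector $x=\Pi z/\|\Pi z\|$ therefore has $x^\top Sx\ge1/2$. Since $S$ fixes the $r$-dimensional space $\ker\Pi$, we get $\mathrm{tr}\,S^2\ge r+1/4$. Mutually orthogonal copies give the claim for arbitrarily large $K$.

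*Part 2.* Take $\ell=2$ and the parameters $\Theta^\circ$. The middle features $u_\pm=(h_\pm+h_0)/\sqrt2$ satisfy $\sqrt2u_+-\sqrt2u_--h_++h_-=0$. The same combination of the entries of $z$ equals 2. Every global model thus errs by at least $2/(2\sqrt2+2)>0.4$ at some client. The $q$-th power mean is at least $0.4K^{-1/q}$, whereas $\sqrt{\mathcal E(\Theta^\circ)/K}=O(1/K)$.

*Part 3.* Let $K=2N$. Use the features $u_i=\sqrt{1-1/N}\,e_0+N^{-1/2}e_i$ and $u_i'=e_i$ for $1\le i\le N$. Their respective degrees satisfy $\Delta\ge N/2$ and $\Delta'\le2$.

Multiplying the $k$-th client problem by $D_k$ shows that the procedure is Version B on the data $(\sqrt{D_k}X_k,\sqrt{D_k}y_k)$. For these data, (11) gives $\Pi S\Pi\to0$ as $\lambda\to\infty$. The fitted values therefore tend to those of pooled least squares weighted by the degrees.

Give $u_i$ the label $x_i$, where $\sum_ix_i=0$, and give $u_i'$ the label zero. The weighted normal equations are solved by

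$$\theta=c\sum_ix_ie_i,\qquad c=\sqrt N\,\frac{\Delta/N}{\Delta/N+\Delta'}\ge\frac{\sqrt N}5 .$$

The limiting map from labels to fitted values thus stretches an $(N-1)$-dimensional space by a factor of at least $\sqrt N/5$. Its variance is at least $N(N-1)/25\ge K^2/200$, while $\mathrm{LOCAL}=K$. $\square$
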